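# Quasi-convex Feasibility under an Error Bound: A Sharp Lower Bound and a Separation from the Convex Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient methods solve a system of $m$ quasi-convex inequalities at a linear rate if the functions are Hölder continuous and the system has an error bound of the same order. With $\chi$ the resulting condition number, the known guarantee is $O(m\chi^2)$ constraint evaluations per binary digit of accuracy. We determine how far it can be improved, in unrestricted dimension, by randomized methods that query values and quasi-subgradients at points of the constraint set. For $m\ge2$, $\chi\ge80$ and $B\ge4$ digits, the number of queries that is necessary and sufficient is
$$\chi^2B+\frac{mB}{b}\min\{(\chi b)^{2/3},\chi^2\},\qquad b:=\min\{B,\ \log_2(2+m\chi^{-4/3})\},$$
up to factors depending only on the Hölder order. For fixed $\chi$ and $B\ge\log_2m$, each digit therefore costs order $m/\log m$ queries. The hard systems have a unique solution. In contrast, convex Lipschitz systems with a unique solution and fixed $\chi$ are solved with $O(m\log^2m+B\log^4m)$ queries. Thus quasi-convex feasibility can be almost quadratically harder than convex feasibility with the same constants.

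*Keywords:* Quasi-convex feasibility problem, subgradient method, error bound, oracle complexity, lower bound

*2010 MSC:* 65K05, 90C26, 90C60

## 1. Introduction

Given a compact convex set $X\subseteq\mathbb R^n$ and functions $f_i$ indexed by $I:=\{1,\dots,m\}$, consider the problem of finding
$$x\in X\quad\text{with}\quad f_i(x)\le0\quad\text{for all } i\in I.\tag{1.1}$$
For convex $f_i$, this is the convex feasibility problem (CFP), with its long tradition of projection and subgradient methods [3, 15]. Constraints on ratios, such as efficiency targets, lead to the quasi-convex feasibility problem (QFP), for which Censor and Segal [5] developed subgradient methods.

Hu, Li, Yu and Yip [11] quantified the convergence of these methods. Suppose that each $f_i$ is Hölder continuous of order $\beta$ with modulus $L$, and that (1.1) has an error bound of order $\beta$ with modulus $\kappa$. Put $\chi:=(\kappa L)^{1/\beta}$. The proofs of [11, Theorems 3.8 and 3.12] show that the distance to the solution set is halved within $O(\chi^2)$ iterations of the most violated constraint control. In expectation, it is halved within $O(m\chi^2)$ iterations of the stochastic control. Either way, one binary digit costs $O(m\chi^2)$ constraint evaluations.

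The same rates hold for the CFP. This agrees with the case of a single Lipschitz function, where quasi-convex and convex minimization have the same dimension-free complexity [12, 14]. It is then natural to ask whether the factor $m$ must be paid again for every digit, and whether the answer depends on convexity.

The closest results concern minimizing the maximum of $m$ convex Lipschitz functions to accuracy $\delta$, without an error bound. Carmon et al. [4] proved that randomized methods need $\Omega(m\delta^{-2/3})$ queries, and Asi et al. [2] attained $m\delta^{-2/3}+\delta^{-2}$ up to logarithmic factors. Restarting the latter method gives, for the CFP, a cost of $m\chi^{2/3}+\chi^2$ per digit up to logarithms. The lower bound of [4] concerns a single scale and says nothing about the cost of successive digits. Woodworth and Srebro [17] treated finite sums. Bounds that avoid the factor $m$ are known when a fraction of the constraints may stay violated [16], or when many constraints are nearly active [8]. To our knowledge, no earlier lower bound for (1.1) distinguishes the QFP from the CFP.

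In this paper, we answer both questions. For $B$ digits of accuracy, define
$$b^*:=\log_2(2+m\chi^{-4/3}),\qquad b:=\min\{B,b^*\},\qquad \Pi(t):=\min\{(\chi t)^{2/3},\chi^2\},$$
$$\mathcal N:=\chi^2B+m\,\frac Bb\,\Pi(b).\tag{1.2}$$
Our main result, Theorem 3.1, shows that for $m\ge2$, $\chi\ge80$ and $B\ge4$, every randomized method querying points of $X$ needs $\Omega(\mathcal N)$ queries. The dimension of the hard problems is polynomial in $m$, $\chi$ and $B$. Theorem 3.2 gives a method that uses $O(\mathcal N)$ queries in expectation, with a constant depending on $\beta$. It assumes that the problem constants are known, and only its oracle calls are counted. For fixed $\chi$ and $B\ge\log_2 m$, the bound of [11] can therefore be improved by a factor of order $\log m$ and by no more.

Although the hard problems have a unique solution, they have no convex counterpart with this property. Theorem 4.1 shows that, for convex constraints with a unique solution, the method of [11] with a learned sampling distribution has a cost per digit that is only polylogarithmic in $m$.

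Our construction borrows the chain with randomly assigned links from [4] and the staggered maximum from [14]. Hard instances of decreasing size have also been placed in separate coordinate blocks, for another purpose, by Hinder and Jiang [10]. The new ingredient is a bounded ratio transformation, which lets each scale conceal all finer ones while the error bound constant stays independent of the number of scales. The algorithms use Clarkson's reweighting [7], multiplicative weights [1], width reduction in the spirit of [6], and Haugazeau's anchored projections [9].

Section 2 fixes the model and collects three elementary lemmas. Section 3 proves the lower bound and its sharpness. Section 4 treats the convex case, and Section 5 concludes.

## 2. Notations and preliminary results

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm d(x,Q)$ for the distance to a closed convex set $Q$, and $\mathrm P_Q$ for the projection onto it. The solution set $S$ of (1.1) is assumed nonempty. A quasi-subgradient of $f$ at $x$ is a vector $g$ such that $\langle g,y-x\rangle\le0$ whenever $f(y)<f(x)$.

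**Assumption 1.** Each $f_i$ is quasi-convex, and $|f_i(x)-f_i(y)|\le L\|x-y\|^\beta$ for all $x,y\in\mathbb R^n$, where $\beta\in(0,1]$.

**Assumption 2.** For all $x\in X$, it holds that $\mathrm d^\beta(x,S)\le\kappa\max_{i}f_i^+(x)$, where $f_i^+:=\max\{f_i,0\}$.

We impose the Hölder condition on $\mathbb R^n$, whereas [11] states it on $X$. Our hard problems satisfy the stronger condition. With $\varphi_i:=(f_i^+/L)^{1/\beta}$, Assumption 2 reads
$$\mathrm d(x,S)\le\chi\max_{i\in I}\varphi_i(x)\quad\text{for all }x\in X.\tag{2.1}$$

**Definition 2.1.** A *method* is given $X$, $m$, $\beta$, $L$, $\kappa$, a point $x_1\in X$ and a number $R\ge\mathrm d(x_1,S)$. A *query* is a pair $(i,x)\in I\times X$. Its answer is $f_i(x)$ together with, if $f_i(x)>0$, a unit quasi-subgradient that is a fixed function of $(i,x)$. Queries may be adaptive and randomized, and all other computation is free. An *$\varepsilon$-solution* is a point $x\in X$ with $\mathrm d(x,S)\le\varepsilon R$. We write $B:=\log_2(1/\varepsilon)$.

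Every control scheme and stepsize rule of [11] fits this definition. The first lemma goes back to Konnov [13].

**Lemma 2.1.** *If $f_i(x)>0$ and $g$ is a unit quasi-subgradient of $f_i$ at $x$, then $\langle g,x-z\rangle\ge\varphi_i(x)$ for all $z\in S$.*

*Proof.* For $0\le t<\varphi_i(x)$, we have $f_i(z+tg)\le Lt^\beta<f_i(x)$. Hence $\langle g,z+tg-x\rangle\le0$. Let $t\uparrow\varphi_i(x)$. □

**Lemma 2.2.** *Let $Q'\subseteq Q$ be nonempty closed convex sets and $v:=\mathrm P_Q(a)$. Then:*

(i) $\mathrm d^2(a,Q')\ge\mathrm d^2(a,Q)+\mathrm d^2(v,Q')$.

(ii) *$\mathrm P_Q(a')=v$ for every $a'$ on the segment $[a,v]$.*

*Proof.* Both follow from the characterization $\langle a-v,y-v\rangle\le0$ for all $y\in Q$. □

**Lemma 2.3** (cf. [1]). *Let $\eta>0$, let $\ell_{k,i}$ be real numbers, and let $\mu_k$ be the probability vector proportional to $(\exp(\eta\sum_{l<k}\ell_{l,i}))_{i\in I}$. Then*
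$$\eta\max_{i}\sum_k\ell_{k,i}\le\ln m+\sum_k\sum_i\mu_{k,i}\,(e^{\eta\ell_{k,i}}-1).$$

*Proof.* The quantity $\ln\sum_i\exp(\eta\sum_{l\le k}\ell_{l,i})$ starts at $\ln m$. At step $k$ it changes by $\ln\sum_i\mu_{k,i}e^{\eta\ell_{k,i}}$. Apply $\ln t\le t-1$. □

## 3. Oracle complexity of the quasi-convex feasibility problem

### 3.1. A lower bound for all randomized methods

#### 3.1.1. The hard problems

Fix positive integers $P,T,h,M,D$ and a number $\theta\in(0,\frac12]$. Put
$$N:=hT,\quad w:=2^{-h-1},\quad \sigma:=\frac{w}{2\sqrt M},\quad a_k:=\frac{2^{-\lceil k/T\rceil}}{\sqrt T},\quad R_p:=\theta^{p-1},\quad C_p:=\frac{\sigma R_p}{2\theta}.$$
Note that $a_k=w/\sqrt T$ for $N<k\le N+T$, and that $C_p\ge\sigma R_p=2C_{p+1}$.

A *block of size $a$* is a variable ranging over the simplex $\{\xi\in\mathbb R^D_+:\sum_l\xi_l=a\}$. The variables are grouped into stages $p=1,\dots,P$. Stage $p$ consists of

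- $N+T$ *chain blocks*, of sizes $R_pa_1,\dots,R_pa_{N+T}$;
- $M$ *screen blocks*, each of size $2\sigma R_p=wR_p/\sqrt M$.

Let $X$ be the product of all these simplices. The squared sizes in stage $p$ sum to at most $R_p^2/2$. Hence stage $p$ has diameter at most $R_p$, and stages $p,p+1,\dots,P$ together have diameter at most $2R_p$. We take $R:=2$ and any fixed $x_1\in X$.

Choose $z\in X$ by picking, independently in each block, a uniformly random vertex. The *score* of $x$ in a block is the coordinate of $x$ corresponding to that vertex, divided by the size of the block. Denote the scores in stage $p$ by $s_{p,k}(x)$ for chain blocks and $t_{p,j}(x)$ for screen blocks, and set $s_{p,0}:=1$. For $x\in X$, scores lie in $[0,1]$. In a block of size $a$ with score $s$, we have
$$a(1-s)\le\|x_{\rm block}-z_{\rm block}\|\le\sqrt2\,a(1-s).\tag{3.1}$$

Write $x^{<p}$ for the variables of the stages before $p$, and $x_p^{\rm scr}$ for the screen variables of stage $p$. Put $\bar s_p:=\frac1T\sum_{k=N+1}^{N+T}s_{p,k}$. Stage $p$ has the following *pieces*:

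- the *screens* $2\sigma R_p\big(1-\frac j{4M}-t_{p,j}(x)\big)$, for $1\le j\le M$;
- the *links* $\frac12R_pa_k\big(s_{p,k-1}(x)-s_{p,k}(x)\big)$, for $1\le k\le N+T$;
- the *closing piece* $\frac13\big(\|x_p^{\rm scr}-z_p^{\rm scr}\|-2wR_p(1-\bar s_p(x))\big)$;
- the *lock* $\|x^{<p}-z^{<p}\|$, which is zero for $p=1$.

A last stage $P+1$ has no variables, and its only piece is the lock $\|x-z\|$. Every piece is convex, 1-Lipschitz on $\mathbb R^n$ and nonpositive at $z$. For the closing piece, note that the linear function $wR_p\bar s_p$ has a gradient of norm one.

Link $k$ of stage $p$ is assigned to one constraint, its *owner* $\iota_{p,k}$. The owners are uniform on $I$ and independent of each other and of $z$. All other pieces are assigned to every constraint. Let $G_{p,i}\ge0$ be the maximum of the pieces of stage $p$ assigned to $i$, and define
$$\omega_p(t):=\frac{C_p\,t}{C_p+t},\qquad \varphi_i:=\max_{1\le p\le P+1}\omega_p(G_{p,i}),\qquad f_i:=\varphi_i^\beta.\tag{3.2}$$
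We call this the *full problem*. Deleting all links and closing pieces gives the *reduced problem*.

On $[0,\infty)$, the function $\omega_p$ is strictly increasing, 1-Lipschitz and smaller than $C_p$. Hence Assumption 1 holds with $L=1$. The last lock gives $S=\{z\}$.

If $f_i(x)>0$, the oracle takes the first piece, in a fixed order, that attains the maximum in (3.2), and returns its normalized gradient. The piece is positive at $x\in X$, so it is differentiable there. Its gradient is nonzero because it is convex and nonpositive at $z$. If $f_i(y)<f_i(x)$, the piece is smaller at $y$ than at $x$. The returned vector is therefore a quasi-subgradient.

**Remark 3.1.** The screens keep every constraint slightly violated during stage $p$. The violation is so small that the resulting quasi-subgradients are of little use. It still exceeds the supremum of $\omega_{p+1}$, so the finer stages cannot be observed anywhere in $X$. Composing with the bounded functions $\omega_p$ is the only step that loses convexity when $\beta=1$.

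#### 3.1.2. The error bound

The locks ensure that the error bound constant does not depend on $P$.

**Lemma 3.1.** *The full problem satisfies (2.1) with the constant $40T^{3/2}\sqrt h+8\theta/\sigma$. The reduced problem satisfies it with the constant $2+8/\sigma$.*

*Proof.* Let $x\in X$ and $u:=\max_i\varphi_i(x)$. If $2u<C_p$, then $\omega_p(t)\le u$ forces $t\le2u$, so every piece of stage $p$ is at most $2u$ at $x$.

If $2u<C_{P+1}$, this gives $\|x-z\|\le2u$. If $2u\ge C_1$, then $\|x-z\|\le2\le8\theta u/\sigma$. In the remaining case, there is $p\le P$ with $C_{p+1}\le2u<C_p$. Then
$$\|x^{<p}-z^{<p}\|\le2u\qquad\text{and}\qquad 2R_p=4C_{p+1}/\sigma\le8u/\sigma.$$
Since stages $p,\dots,P$ have diameter at most $2R_p$, the claim for the reduced problem follows.

In the full problem, the stages after $p$ contribute at most $2R_{p+1}\le8\theta u/\sigma$. Summing the link inequalities of stage $p$ gives
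$$R_pa_k(1-s_{p,k}(x))\le4u\sum_{l\le k}\frac{a_k}{a_l}\le8Tu.$$
There are at most $2hT$ chain blocks, so by (3.1) they contribute at most $16T^{3/2}\sqrt h\,u$. The same estimate gives $wR_p(1-\bar s_p(x))\le8T^{3/2}u$. The closing piece then yields
$$\|x_p^{\rm scr}-z_p^{\rm scr}\|\le6u+16T^{3/2}u.$$
Adding the four contributions completes the proof. □

#### 3.1.3. The number of queries

Set $M_0:=\min\{M,mN/32\}$ for the full problem and $M_0:=M$ for the reduced problem. Let
$$\tau:=\min\{\sigma,\tfrac1{8M}\},\qquad n_0:=P(N+T+M),\qquad D:=\lceil8n_0(PM+1)/\tau\rceil.$$
Here $n_0$ is the number of blocks.

**Lemma 3.2.** *If a method makes fewer than $PM_0/2$ queries, then its output $\hat x\in X$ satisfies $\|\hat x-z\|>wR_P/2$ with probability at least $5/8$.*

*Proof.* **Step 1: a simulated oracle.** The simulation has a state $(p,j,k)$, initially $(1,0,0)$. In this state, the *disclosed* vertices are those of the stages before $p$, and those of the first $j$ screen blocks and first $k$ chain blocks of stage $p$. The *visible* pieces are those of the stages before $p$, together with the lock, the first $j$ screens and the first $k$ links of stage $p$.

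On receiving a query $(i,x)$, the simulation does the following.

1. It increases $j$ by one. In the full problem, it also increases $k$ by one if $i=\iota_{p,k+1}$.
2. It answers as the true oracle would if only the visible pieces existed.
3. If now $j=M$ or $k=N$, it moves to the state $(p+1,0,0)$.

The simulation ends when $p=P+1$, which happens after at most $PM$ queries.

**Step 2: the two oracles agree.** Call a query point or the output *exceptional* if it has a score above $\tau$ in some block whose vertex was undisclosed when the point was chosen.

The simulated run is determined by the method's random choices, the owners and the disclosed vertices. Given these, the undisclosed vertices are uniform. In each block, a point of $X$ has at most $1/\tau$ coordinates above $\tau$ times the block size. Hence an exceptional point occurs with probability at most $(PM+1)n_0/(\tau D)\le1/8$.

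Consider a non-exceptional query $(i,x)$ in stage $p$. Let $j$ be the counter after the update, and let $k_0<N$ be the chain counter before it. Since $t_{p,j}(x)\le\tau$, the visible screen $j$ has value at least
$$2\sigma R_p\big(1-\tfrac j{4M}-\tau\big)>\sigma R_p.$$
We check that no invisible piece can attain the maximum in (3.2).

- A screen $j'>j$ of stage $p$ is strictly smaller than screen $j$, because $\tau<1/(4M)$.
- An invisible link $k'$ of stage $p$ assigned to $i$ has $k'\ge k_0+2$. So $s_{p,k'-1}(x)\le\tau$, and its value is less than $\sigma R_p$.
- The closing piece of stage $p$ is negative, because $\bar s_p(x)\le1/8$ and $\|x_p^{\rm scr}-z_p^{\rm scr}\|\le\sqrt2\,wR_p$.
- A stage $p'>p$ contributes less than $C_{p'}\le\sigma R_p/2\le\omega_p(\sigma R_p)$.

Thus the true and simulated runs coincide until an exceptional point occurs.

**Step 3: the simulation is slow.** In the reduced problem, every stage takes $M$ queries.

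In the full problem, call link $k\le N$ of stage $p$ *quick* if its owner is hit within the first $\lfloor m/16\rfloor$ queries made in states $(p,\cdot,k-1)$. Fix all randomness except $\iota_{p,k}$. Until that hit occurs or stage $p$ ends, the run does not depend on $\iota_{p,k}$. So the link is quick with probability at most $1/16$.

By Markov's inequality, with probability at least $3/4$ there are at most $PN/4$ quick links. In that event, at least $P/2$ stages have at most $N/2$ quick links. Completing such a stage takes either $M$ queries or at least $(N/2)(m/16)$ queries. Completing all stages therefore takes at least $PM_0/2$ queries.

**Step 4: conclusion.** With probability at least $3/4-1/8$, no exceptional point occurs and the method stops in some stage $p\le P$. The vertices of the last $T$ chain blocks of that stage are then undisclosed. By (3.1),
$$\|\hat x-z\|\ge wR_p(1-\tau)>wR_P/2.\qquad\square$$

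We can now prove the main result.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $\beta\in(0,1]$, $\chi\ge80$ and $B\ge4$. There are a polytope $X$, of dimension polynomial in $m,\chi,B$, and a finite family of problems (1.1) on $X$ such that:*

(i) *each problem has a unique solution and satisfies Assumptions 1 and 2 with $L=1$ and $\kappa=\chi^\beta$;*

(ii) *every randomized method making at most $c\mathcal N$ queries fails, on some problem of the family, to return an $\varepsilon$-solution with probability at least $5/8$.*

*Proof.* Since $R=2$, we have $wR_P/2\ge\varepsilon R$ provided that
$$h+3+(P-1)\log_2(1/\theta)\le B.\tag{3.3}$$
Under (3.3), Lemma 3.2 and averaging over the family give the lower bound $PM_0/2$. We treat the two terms of (1.2) separately and use the family that corresponds to the larger one.

*The first term.* Take the reduced problem with
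$$h=T=1,\qquad\theta=\tfrac12,\qquad M=\lfloor(\chi/66)^2\rfloor,\qquad P=\lfloor B\rfloor-3.$$
Then (3.3) holds, and $2+8/\sigma=2+64\sqrt M\le\chi$. Moreover, $PM_0=\Omega(\chi^2B)$.

*The second term.* Take the full problem with
$$h:=\max\Big\{1,\Big\lfloor\min\Big\{\frac b4,\frac{\chi^2}{80^2}\Big\}\Big\rfloor\Big\},\qquad T:=\Big\lfloor\Big(\frac{\chi}{80\sqrt h}\Big)^{2/3}\Big\rfloor,$$
$$M:=\lceil\max\{mN,\chi^2\}\rceil,\qquad\theta:=\frac{\sigma\chi}{16}.$$
Then $T\ge1$ and $\theta\le\frac12$, and Lemma 3.1 gives (2.1) with the constant $\chi$. Also $h\le b^*$ and $h+3\le B$. Since $h=\Omega(\min\{b,\chi^2\})$, we have
$$N\ge\tfrac12(\chi h/80)^{2/3}=\Omega(\Pi(b)).$$
From $N\le(\chi h)^{2/3}$ we obtain $M/\chi^2\le2+m\chi^{-4/3}h^{2/3}\le h2^{b^*}$. Therefore
$$\log_2(1/\theta)=h+6+\tfrac12\log_2(M/\chi^2)\le9b^*.$$
So (3.3) holds for $P:=1+\lfloor(B-h-3)/(9b^*)\rfloor$. This choice satisfies $P\ge1$ and $9P+4\ge B/b^*$, whence $P\ge B/(13b)$. As $M_0=mN/32$, we conclude that $PM_0=\Omega(mB\,\Pi(b)/b)$.

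In both cases $2^h\le m+2$, so the dimension $n_0D$ is polynomial in $m,\chi,B$. □

### 3.2. A subgradient method attaining the bound

We first describe a *probe* of constraint $i$ at $v\in X$, for a level $\gamma>0$. Start with $Y:=X$ and $y:=v$. While a query at $(i,y)$ shows that $\varphi_i(y)>\gamma$, use the returned vector $g$ to set
$$Y\leftarrow Y\cap\{x:\langle g,y-x\rangle\ge\gamma\},\qquad y\leftarrow\mathrm P_Y(v).$$
Denote the final set and point by $Y_i(v)$ and $y_i(v)$, and put $r_i(v):=\|v-y_i(v)\|$.

**Lemma 3.3.** *The following assertions hold.*

(i) *$S\subseteq Y_i(v)$, and the probe uses at most $1+r_i^2(v)/\gamma^2$ queries.*

(ii) *For every convex combination $\bar v=\sum_k\alpha_kv_k$ of points of $X$,*
$$\varphi_i(\bar v)\le2^{1/\beta}\max\Big\{\gamma,\ \sum_k\alpha_kr_i(v_k)\Big\}.$$

*Proof.* By Lemma 2.1, no cut removes a point of $S$. By Lemma 2.2(i), each cut raises $\mathrm d^2(v,Y)$ by at least $\gamma^2$. This proves (i).

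By quasi-convexity, $f_i\le L\gamma^\beta$ at the point $\sum_k\alpha_ky_i(v_k)$. This point lies within distance $\sum_k\alpha_kr_i(v_k)$ of $\bar v$. The Hölder condition gives (ii). □

The next algorithm gains $h$ digits in one run, where $h\ge1$ is a real number. Assume that $m\ge2$ and $\chi\ge2$. After rescaling lengths, which preserves $L$ and $\kappa$, assume that the starting point $x_0\in X$ satisfies $\mathrm d(x_0,S)\le1$. Put
$$A:=1+5\cdot2^{1/\beta},\qquad\Lambda^*:=A\chi2^h,\qquad\gamma:=1/\Lambda^*,\qquad \bar N:=2A^2\Pi(h),$$
$$J:=\begin{cases}(h/\chi^2)^{1/3},&h\le\chi^2,\\ 2^{h/\chi^2}-1,&h>\chi^2,\end{cases}\qquad W:=\chi^2J^2,\qquad K:=m+4A^2W(\bar N+3\sqrt m).$$

**Algorithm 3.1.** Initialize the anchor $a:=x_0$, the mass $\Lambda:=\chi$, the set $Q:=X$ and the loads $E_i:=0$. Throughout, $v$ denotes $\mathrm P_Q(a)$. Repeat the following round.

1. Let $\mu$ be the probability vector proportional to $(m^{E_i/2})_{i\in I}$, and put $\pi_i:=\frac12(\mu_i+\frac1m)$.
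2. With probability $1/(K+1)$, go to Step 3. Otherwise draw $i$ from $\pi$, probe it at $v$, set $Q\leftarrow Q\cap Y_i(v)$, and repeat Step 2.
3. Probe all constraints at $v$. Let $\rho:=r_{i^*}(v)=\max_ir_i(v)$ and $\lambda:=\min\{1/\rho,\ J\Lambda,\ \Lambda^*-\Lambda\}$, where $1/0:=\infty$. Set
$$a\leftarrow\frac{\Lambda a+\lambda v}{\Lambda+\lambda},\qquad\Lambda\leftarrow\Lambda+\lambda,\qquad E_i\leftarrow E_i+\lambda r_i(v)\quad(i\in I).$$
Then set $Q\leftarrow Q\cap Y_{i^*}(v)$.
4. If $\Lambda=\Lambda^*$, return $a$. Otherwise, if $\max_iE_i>4$, abort.

**Remark 3.2.** Step 2 is a stochastic control, and Step 3 is a most violated constraint control. Each projection is a convex quadratic problem over $X$ intersected with half-spaces. We make no claim about the arithmetic cost.

The analysis rests on the potential $\Phi:=\Lambda^2\mathrm d^2(a,Q)$.

**Lemma 3.4.** *At all times, $\Lambda\,\mathrm d(a,S)\le A\chi$ and $0\le\Phi\le A^2\chi^2$. Updating $a$ and $\Lambda$ changes neither $v$ nor $\Phi$. Intersecting $Q$ with $Y_i(v)$ raises $\Phi$ by at least $\Lambda^2r_i^2(v)$. There are at most $\bar N$ rounds.*

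*Proof.* Let $v_k$ and $\lambda_k$ be the values used in Step 3 of round $k$. Then $\Lambda a=\chi x_0+\sum_k\lambda_kv_k$. A round adds at most one to each load, so all loads are at most 5. The convexity of $\mathrm d(\cdot,S)$, (2.1) and Lemma 3.3(ii) give
$$\Lambda\,\mathrm d(a,S)\le\chi+2^{1/\beta}\chi\max\{\Lambda\gamma,\ \max_iE_i\}\le A\chi.$$
Since $S\subseteq Q$, this also bounds $\Phi$.

By Lemma 2.2(ii), the update of $a$ and $\Lambda$ preserves $v$, and hence also $\Lambda(a-v)$. The claim about intersections is Lemma 2.2(i).

It remains to count the rounds. Those with $\lambda=J\Lambda$ number at most
$$\frac{h+\log_2A}{\log_2(1+J)}\le(1+\log_2A)\,\Pi(h),$$
where we used $\log_2(1+J)\ge J$ for $J\le1$. In a round with $\lambda=1/\rho\le J\Lambda$, the last intersection raises $\Phi$ by at least $(\Lambda+\lambda)^2\rho^2\ge\max\{1,J^{-2}\}$. There are at most $A^2\chi^2\min\{1,J^2\}=A^2\Pi(h)$ such rounds. At most one round has $\lambda=\Lambda^*-\Lambda$. The total is at most $\bar N$. □

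**Lemma 3.5.** *With probability at least $1/2$, Algorithm 3.1 returns a point. Any returned point satisfies $\mathrm d(a,S)\le2^{-h}$. The expected number of queries is $O(m\Pi(h)+\chi^24^h)$, with a constant depending only on $\beta$.*

*Proof.* The distance bound follows from Lemma 3.4.

*Mean-square violation.* Let $\Lambda_k,\mu_k,\pi_k$ be the values at the start of round $k$, and put $V_k:=\sum_i\pi_{k,i}r_i^2(v_k)$. Consider one coin toss in Step 2, conditionally on the past, and write $V:=\sum_i\pi_ir_i^2(v)$. The toss contributes $\Lambda^2V/(K+1)$ in expectation to $\sum_k\Lambda_k^2V_k$. It raises $\Phi$ by at least $K\Lambda^2V/(K+1)$ in expectation. Summing over all tosses gives
$$\mathbb E\sum_k\Lambda_k^2V_k\le A^2\chi^2/K.\tag{3.4}$$

*Probability of aborting.* Put $\ell_{k,i}:=\lambda_kr_i(v_k)\in[0,1]$ and $Z:=\sum_{k,i}\mu_{k,i}\ell_{k,i}^2$. Since $\mu_k\le2\pi_k$ and $\lambda_k\le J\Lambda_k$, (3.4) gives $\mathbb EZ\le2A^2W/K$. By Markov's inequality and the choice of $K$,
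$$Z\le1/(\bar N+3\sqrt m)$$
with probability at least $1/2$.

Apply Lemma 2.3 with $\eta=\frac12\ln m\ge\frac13$. Using $e^{\eta t}-1\le\eta t+e^\eta t^2$ on $[0,1]$ and the Cauchy–Schwarz inequality, we obtain on this event
$$\max_iE_i\le2+\sqrt{\bar NZ}+3\sqrt m\,Z\le4.$$
So the algorithm does not abort.

*Cost.* The expected number of probes is at most $(K+m)\bar N$. Because $\Pi(h)\le W$, this is $O(m\Pi(h)+W^2\Pi(h))$. If $h\le\chi^2$, then $W^2\Pi(h)=\chi^2h^2$. Otherwise $\chi\ge2$ gives
$$W^2\Pi(h)\le\chi^62^{4h/\chi^2}\le\chi^2h^22^h.$$
In both cases $W^2\Pi(h)=O(\chi^24^h)$.

By Lemma 3.3(i), each probe costs at most $r_i^2/\gamma^2$ further queries. Over all executions of Step 2, these sum to at most $A^2/\gamma^2$, by Lemma 3.4 and $\Lambda\ge\chi$. Over Step 3, they sum to at most $2m\sum_kV_k/\gamma^2$. By (3.4) and $K\ge m$, the latter has expectation at most $2A^2/\gamma^2$. Finally, $1/\gamma^2=A^2\chi^24^h$. □

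**Theorem 3.2.** *Let Assumptions 1 and 2 hold, with $m\ge2$, $\chi\ge2$ and $B\ge1$. There is a randomized method that returns an $\varepsilon$-solution with probability one and makes at most $C_\beta\mathcal N$ queries in expectation, where $C_\beta$ depends only on $\beta$.*

*Proof.* Take $h:=\max\{1,b/2\}\le b$. Repeat Algorithm 3.1 until it returns a point, and restart from that point with the distance bound multiplied by $2^{-h}$. After $\lceil B/h\rceil\le4B/b$ successful runs, we have an $\varepsilon$-solution. Moreover,
$$\chi^24^h\le4\chi^22^{b^*}=8\chi^2+4m\chi^{2/3}\le8\chi^2+4m\Pi(b).$$
By Lemma 3.5, each successful run costs $O(m\Pi(b)+\chi^2)$ queries in expectation, including the aborted attempts before it. Summing over the runs proves the claim. □

**Remark 3.3.** Stopping this method after $2C_\beta\mathcal N$ queries gives success probability at least $1/2$. So $\mathcal N$ is the exact order of the complexity in the range of Theorem 3.1. Two cases can be compared directly with the bound $O(m\chi^2)$ per digit from [11].

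(i) If $m\le\chi^{4/3}$, the optimal cost per digit is of order $\chi^2$, and the factor $m$ disappears.

(ii) If $m\ge\chi^2$ and $B\ge\log_2m$, the optimal cost per digit is of order
$$m\cdot\min\Big\{\frac{\chi^{2/3}}{(\log m)^{1/3}},\ \frac{\chi^2}{\log m}\Big\}.$$

## 4. Comparison with the convex feasibility problem

In this section, $\beta=1$ and the $f_i$ are convex, so the $\varphi_i$ are convex. We assume that $S=\{z\}$, as in Theorem 3.1. The only step used is that of [11, Algorithm 3.2] with $v_k=1$:
$$x\leftarrow\mathrm P_X(x-\varphi_i(x)g),\tag{4.1}$$
where $g$ is the vector returned at $(i,x)$. The point stays unchanged if $\varphi_i(x)=0$. Put
$$\delta:=\varepsilon R/\chi,\qquad H:=1+2\ln(\chi/\varepsilon),\qquad N_1:=\lfloor16\chi^2\ln^2m\rfloor+1,\qquad T_1:=\lceil128\chi^2N_1H\rceil.$$

**Algorithm 4.1.** Initialize $E_i:=0$. For $k=1,\dots,N_1$, do the following.

1. Let $\mu_k$ be the probability vector proportional to $(e^{E_i})_{i\in I}$, and draw $t$ uniformly from $\{0,\dots,T_1-1\}$.
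2. Starting from $x_1$, perform $t$ steps (4.1) with indices drawn independently from $\mu_k$. Call the result $y_k$.
3. Compute $\rho_k:=\max_i\varphi_i(y_k)$. If $\rho_k\le\delta$, return $y_k$. Otherwise set $E_i\leftarrow E_i+\varphi_i(y_k)/\rho_k$ for all $i$.

**Theorem 4.1.** *Let the $f_i$ be convex, let Assumptions 1 and 2 hold with $\beta=1$, and suppose that the solution is unique. Let $m\ge2$, $\chi\ge1$ and $\varepsilon\le1/2$. With probability at least $1/2$, Algorithm 4.1 returns an $\varepsilon$-solution. It makes*
$$O\big(\chi^2m\log^2m+\chi^6\log^4m\cdot\log(\chi/\varepsilon)\big)$$
*queries.*

*Proof.* There are at most $N_1(m+T_1)$ queries, and any returned point is an $\varepsilon$-solution by (2.1). It remains to bound the probability that no point is returned.

By Lemma 2.1, a step (4.1) lowers $\|x-z\|^2$ by at least $\varphi_i^2(x)$. Hence
$$\psi(x):=\ln\max\{\|x-z\|^2,\ \delta^2/e\}$$
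never increases during Step 2, and its total decrease is at most $H$. While $\|x-z\|>\delta$, a step lowers $\psi$ by at least $\varphi_i^2(x)/\|x-z\|^2$, a number in $[0,1]$.

Define $\xi_k:=\sum_i\mu_{k,i}\varphi_i^2(y_k)/\|y_k-z\|^2$ if round $k$ is executed and $\|y_k-z\|>\delta$, and $\xi_k:=0$ otherwise. Since $t$ is uniform, $\mathbb E\xi_k\le H/T_1$. With probability at least $1/2$, therefore,
$$\sum_k\xi_k\le\frac1{64\chi^2}.\tag{4.2}$$

Suppose that (4.2) holds and that no point is returned. Then $\|y_k-z\|\ge\rho_k>\delta$ for all $k$. Put $u_k:=(y_k-z)/\rho_k$ and $U:=(\sum_k\|u_k\|^2)^{1/2}\ge\sqrt{N_1}$. Lemma 2.3 with $\eta=1$, the inequality $e^s-1\le2s$ on $[0,1]$, and the Cauchy–Schwarz inequality give
$$\max_iE_i\le\ln m+2\sum_k\|u_k\|\sqrt{\xi_k}\le\ln m+\frac U{4\chi}.\tag{4.3}$$

Averaging over signs shows that $\|\sum_k\pm u_k\|\ge U$ for some choice of signs. So there is a nonempty set $\mathcal K$ of rounds with $\|\sum_{k\in\mathcal K}u_k\|\ge U/2$. Let $s:=(\sum_{k\in\mathcal K}1/\rho_k)^{-1}$ and
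$$\bar y:=s\sum_{k\in\mathcal K}y_k/\rho_k\in X.$$
Then $\|\bar y-z\|\ge sU/2$, while convexity gives $\varphi_i(\bar y)\le sE_i$ for every $i$. By (2.1) and (4.3),
$$U/2\le\chi\ln m+U/4.$$
Thus $N_1\le U^2\le16\chi^2\ln^2m$, which contradicts the definition of $N_1$. □

**Corollary 4.1.** *Let $\beta=1$, $\chi=80$, $m\ge4$ and $\varepsilon=2^{-m}$. Consider problems with a unique solution in unrestricted dimension, and success probability $1/2$. Then $O(m\log^4m)$ queries suffice for the CFP, whereas $\Omega(m^2/\log m)$ queries are necessary for the QFP.*

*Proof.* Apply Theorems 4.1 and 3.1 with $B=m$. □

**Remark 4.1.** Convexity enters only through the inequality $\varphi_i(\bar y)\le sE_i$. A small violation at a distant point $y_k$ is damped by the small weight of that point in $\bar y$. Quasi-convexity bounds $\varphi_i(\bar y)$ only by $\max_k\varphi_i(y_k)$, and the problems (3.2) exploit this difference.

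## 5. Conclusion

We determined the dimension-free randomized oracle complexity of the QFP in the regime where the subgradient methods of [11] converge linearly. For a fixed condition number and high accuracy, their cost per digit can be lowered from order $m$ to order $m/\log m$, and no further. For convex constraints with a unique solution, the cost per digit is polylogarithmic in $m$.

We have not determined whether a polylogarithmic cost per digit is possible for convex systems with an arbitrary solution set. We also do not know whether the bound (1.2) can be attained using only projections onto $X$ and without knowledge of $L$ and $\kappa$.

## References

[1] Arora, S., Hazan, E., & Kale, S. (2012). The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, *8*, 121–164.

[2] Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., & Sidford, A. (2021). Stochastic bias-reduced gradient methods. *Advances in Neural Information Processing Systems*, *34*. arXiv:2106.09481.

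[3] Bauschke, H. H., & Borwein, J. M. (1996). On projection algorithms for solving convex feasibility problems. *SIAM Review*, *38*, 367–426.

[4] Carmon, Y., Jambulapati, A., Jin, Y., & Sidford, A. (2021). Thinking inside the ball: Near-optimal minimization of the maximal loss. *Proceedings of the 34th Conference on Learning Theory*, 866–882.

[5] Censor, Y., & Segal, A. (2006). Algorithms for the quasiconvex feasibility problem. *Journal of Computational and Applied Mathematics*, *185*, 34–50.

[6] Christiano, P., Kelner, J. A., Mądry, A., Spielman, D. A., & Teng, S.-H. (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *Proceedings of the 43rd ACM Symposium on Theory of Computing*, 273–282.

[7] Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, *42*, 488–499.

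[8] Gladin, E., Popova, A., & Babinskii, G. (2026). Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872.

[9] Haugazeau, Y. (1968). *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*. Thesis, Université de Paris.

[10] Hinder, O., & Jiang, Y. (2026). Asymptotic lower bounds for continuous optimization. arXiv:2609.34303.

[11] Hu, Y., Li, G., Yu, C. K. W., & Yip, T. L. (2022). Quasi-convex feasibility problems: Subgradient methods and convergence rates. *European Journal of Operational Research*, *298*, 45–58.

[12] Kiwiel, K. C. (2001). Convergence and efficiency of subgradient methods for quasiconvex minimization. *Mathematical Programming*, *90*, 1–25.

[13] Konnov, I. V. (2003). On convergence properties of a subgradient method. *Optimization Methods and Software*, *18*, 53–62.

[14] Nemirovski, A. S., & Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley.

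[15] Polyak, B. (2001). Random algorithms for solving convex inequalities. In *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications* (pp. 409–422). Elsevier.

[16] Renegar, J., & Zhou, S. (2021). A different perspective on the stochastic convex feasibility problem. arXiv:2108.12029.

[17] Woodworth, B., & Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*, *29*. arXiv:1605.08003.
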